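# The Finite-Group Error of GRPO for Arbitrary Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

Group Relative Policy Optimization (GRPO) divides centered rewards by a standard deviation estimated from $K$ rollouts. A recent analysis bounds the resulting gradient error for bounded rewards with minimum spacing $\Delta$. That bound diverges as $\Delta\to0$, and continuous rewards were left open. We determine the mean squared error of GRPO, in the worst case over bounded scores and up to absolute constants, for every reward distribution with finite positive variance and every $K\ge2$. For normalization by any power $\sigma^\alpha$ with $0<\alpha\le2$, the same formula determines the required group size up to constants. For bounded rewards, we also find the minimax error over all estimators, including adaptive samplers. A variance floor of order $1/K$ attains it without any spacing assumption. Without the floor, powers $\alpha>1$ need additional rollouts in proportion to $\log(1/\Delta)$.

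## 1 Introduction

GRPO post-trains a language model by sampling several responses to a prompt and standardizing their rewards within the group (Shao et al., 2024). Much of its theory concerns binary verifiers. Partial credit, length penalties and learned reward models, however, produce rewards that can be nearly tied or heavy-tailed.

Anonymous (2026) studies normalization by $\sigma^\alpha$, where $\sigma$ is the reward standard deviation and $\alpha=1$ gives GRPO. For scores bounded by $B_s$ and rewards in $[0,R_{\max}]$ with spacing $\Delta>0$, Theorem 1 of that paper states

$$
\mathbb E\|\widehat g_{\alpha,K}-g_\alpha\|^2\le 2^{\alpha+7}(1+\alpha^2)\Big(1+\frac{R_{\max}^2}{\Delta^2}\Big)\frac{B_s^2\sigma^{2-2\alpha}}{K}. \tag{1}
$$

The extension to continuous rewards is posed there as future work. Two questions remain. Which features of an arbitrary reward distribution determine the error? Can another estimator or sampling rule do better?

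We answer them with the following results.

- **A characterization for every reward law.** We give an explicit functional that bounds the error for all $\alpha\in[0,2]$. It is also a lower bound at every $K$ when $0<\alpha\le1$, and up to a factor of four in $K$ when $\alpha>1$ (Theorem 1). The only condition on the reward is finite positive variance, which is needed to define the target.
- **Explicit error and bias bounds.** We improve (1) throughout its range. For $\alpha\le1$, we replace $\Delta$ by $\max\{\sigma,\Delta\}$ in both the error and the bias (Theorem 2).
- **The optimal group-size law.** A variance floor achieves the same improvement in the error for every $\alpha\le2$. No sequential procedure has a better rate (Theorems 3 and 4).

## 2 Related Work

**Finite-group analyses of GRPO.** The closest work is Anonymous (2026), whose estimator family and self-bounding inequality we use. Zhou et al. (2026) analyze the centered estimator as a U-statistic and discuss standardization as an extension. Gong et al. (2026) use that representation to select the group size. Bay & Yearick (2026) derive a group-size law for binary rewards. Panaganti et al. (2026) obtain a $1/K$ variance bound for bounded rewards by bounded differences. For continuous rewards, Tiwari (2026) proves convergence without a rate, assuming fourth moments and a fixed stabilizer in the denominator. We know of no earlier two-sided bound on the normalized error that holds for each reward law.

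**Amplification of small reward differences.** Arora & Zanette (2025) observe that standardization cancels the coefficient of a length penalty when all responses are correct. Li et al. (2026) describe a similar effect for fractional rewards. One term of our formula quantifies this effect in general.

**Self-normalized statistics.** Pinelis & Molzon (2016) give normal approximations for smooth statistics, including the sample correlation, under higher moment assumptions. Jonsson (2011) relates the moments of Student's statistic to nearly tied samples. Our proofs use classical devices: truncation, conditioning a sum on its extreme terms (Darling, 1952), and Le Cam's two-point method (Tsybakov, 2009).

## 3 Problem Setup

**Rewards and scores.** Fix a prompt and a policy parameter. A rollout yields a reward $R$ with law $P$, mean $\mu$ and standard deviation $\sigma$. It also yields a score $s=\nabla_\theta\log\pi_\theta(Y\mid x)$. Vector norms are Euclidean.

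**Assumption 1 (Bounded score).** $\mathbb Es=0$ and $\|s\|\le1$.

**Assumption 2 (Finite variance).** $0<\sigma<\infty$.

A general score bound $B_s$ multiplies squared errors by $B_s^2$. Every joint law of $(R,s)$ satisfying Assumption 1 comes from a policy, namely $\pi_\theta=(1+\theta^\top s)\pi_0$ at $\theta=0$.

**Finite-group estimators.** Let $g=\mathbb E[(R-\mu)s]$ and $g_\alpha=\sigma^{-\alpha}g$. Given $K\ge2$ independent rollouts, let $\widehat P_K$ be the empirical reward law, with mean $\widehat\mu_K$ and standard deviation $\widehat\sigma_K$. Set

$$
\widehat g_K=\frac1K\sum_{j=1}^K(R_j-\widehat\mu_K)s_j,\qquad \widehat g_{\alpha,K}=\widehat\sigma_K^{-\alpha}\widehat g_K .
$$

Every power of a zero variance is read as zero. We study the quantity that (1) bounds,

$$
\mathcal E_{\alpha,K}=\mathcal E_{\alpha,K}(P):=\sup_s\ \mathbb E\|\widehat g_{\alpha,K}-g_\alpha\|^2 .
$$

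The supremum is over joint laws of $(R,s)$, in any dimension, that have reward marginal $P$ and satisfy Assumption 1.

**Signal scale.** Write $m(P)=\mathbb E|R-\mu|$ and $\rho(P)=m(P)\,\sigma(P)^{-\alpha}$. Then $\|g_\alpha\|\le\rho(P)$ and $\|\widehat g_{\alpha,K}\|\le\rho(\widehat P_K)$. Let $Z=(R-\mu)/\sigma$, and let $\kappa=\mathbb EZ^4\in[1,\infty]$ be the kurtosis.

Some results concern the class $\mathcal P(R_{\max},\Delta)$ of laws on $[0,R_{\max}]$ whose distinct support points are at least $\Delta\ge0$ apart. Taking $\Delta=0$ allows every law on the interval. In this class,

$$
\kappa\le R_{\max}^2/\sigma^2,\qquad m(P)\le\min\{\sigma,\ 2\sigma^2/\Delta\}. \tag{2}
$$

The bound $2\sigma^2/\Delta$ is Proposition 1 of Anonymous (2026). It follows from $|R-R'|\le(R-R')^2/\Delta$ for an independent copy $R'$. It uses only the spacing, and it also applies to $\widehat P_K$.

**Scope.** We work with on-policy, response-level updates. Clipping, KL penalties and token aggregation are not modeled. The constants $C,c>0$ are absolute, while $C_\alpha,c_\alpha>0$ depend only on $\alpha$.

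## 4 Finite-Group Accuracy for Arbitrary Rewards

### 4.1 Estimation error for every reward law

The error has two sources. The first is the relative error of the empirical variance, which we measure by

$$
\varepsilon_K^2:=\frac1K\,\mathbb E\big[\min\{Z^2,K\}^2\big]+\big(\mathbb E(Z^2-K)_+\big)^2 .
$$

The second is that a group may fall in a narrow part of the reward distribution, where normalization magnifies small differences. Let $Q$ be the quantile function of $P$. For $0<u<w<1$, define the *window law*

$$
P_{u,w}:=\frac1K\delta_{Q(u)}+\frac1K\delta_{Q(w)}+\frac{K-2}{K}\,\mathrm{Law}\big(Q(U)\big),\qquad U\sim\mathrm{Unif}(u,w).
$$

The *overshoot* $\Omega_{\alpha,K}$ averages the squared excess of a window's signal scale over the population's. Our functional $\Psi_{\alpha,K}$ adds the two contributions:

$$
\begin{aligned}
\Omega_{\alpha,K}&:=K(K-1)\iint_{0<u<w<1}(w-u)^{K-2}\big(\rho(P_{u,w})-\rho(P)\big)_+^2\,du\,dw,\\
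\Psi_{\alpha,K}&:=\rho(P)^2\varepsilon_K^2+\Omega_{\alpha,K}.
\end{aligned}
$$

**Theorem 1 (Two-sided finite-group error).** *Let $P$ be any law with $0<\sigma<\infty$, and let $K\ge2$.*

*(a) For $\alpha\in[0,2]$, $\ \mathcal E_{\alpha,K}\le C\,\Psi_{\alpha,K}$.*

*(b) For $\alpha\in(0,1]$, $\ \mathcal E_{\alpha,K}\ge c_\alpha\Psi_{\alpha,K}$.*

*(c) For $\alpha\in(1,2]$ and every integer $2\le k\le K/4$,*

$$
\mathcal E_{\alpha,K}+e^{-K/40}\,\mathcal E_{\alpha,k}\ge c_\alpha\Psi_{\alpha,K}.
$$

*For these $\alpha$, the inequality in (b) also holds if $K<8$, or if $P\in\mathcal P(R_{\max},\Delta)$ with $\Delta>0$ and $K\ge80\log(R_{\max}/\Delta)$.*

For GRPO, the error is therefore within absolute constants of $\Psi_{1,K}$, whatever the reward law and group size. For every $\alpha\in(0,2]$ and every $P$, the theorem gives

$$
c_\alpha\sup_{n\ge4K}\Psi_{\alpha,n}\ \le\ \sup_{n\ge K}\mathcal E_{\alpha,n}\ \le\ C\sup_{n\ge K}\Psi_{\alpha,n}.
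$$

Thus $\Psi$ determines the group size beyond which a prescribed accuracy holds, up to constant factors in the size and the accuracy. At $\alpha=0$, Lemma 1 and (8) below place the error between $(K-1)\sigma^2/K^2$ and $\sigma^2/K$.

**Corollary 1 (Large groups).** *Let $\alpha\in(0,1]$. Then $\varepsilon_K\to0$. Whenever $\varepsilon_K\le m(P)/(6\sigma)$,*

$$
c_\alpha\,\rho(P)^2\varepsilon_K^2\le\mathcal E_{\alpha,K}\le C\rho(P)^2\varepsilon_K^2 .
$$

*In particular, the error always tends to zero, and it is $O(1/K)$ if and only if $\kappa<\infty$. If $\mathbb P(|Z|>z)\asymp z^{-\beta}$ as $z\to\infty$ with $2<\beta<4$, the error has order $K^{1-\beta/2}$.*

The overshoot can dominate before this regime is reached. Let $R=R_0+ts$, where $R_0\sim\mathrm{Bernoulli}(1/K)$ and the score $s$ is an independent random sign. This models a binary verifier with a small tie-breaking term. At $t=0$, Theorem 2 below gives $\mathcal E_{1,K}\le9/K$.

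Now let $t\downarrow0$. Then $g_1\to0$, and $\rho(P)^2$ tends to a limit below $4/K$. With probability at least $1/4$, however, the group contains no success. On that event $\widehat g_{1,K}^{\,2}=1-\bar s^2$, which has mean at least $1/2$. Hence $\liminf_{t\downarrow0}\mathcal E_{1,K}\ge1/8$, and only $\Omega_{1,K}$ can account for this error when $K$ is large.

### 4.2 Explicit error and bias bounds

When the kurtosis is finite, a shorter argument gives small constants and also controls the bias.

**Theorem 2 (Kurtosis bounds).** *Suppose Assumptions 1 and 2 hold, $\kappa<\infty$ and $K\ge2$. Then*

$$
\begin{aligned}
\sqrt{\mathcal E_{\alpha,K}}&\le\sigma^{1-\alpha}\,\frac{1+\gamma\sqrt\kappa}{\sqrt K}+D\,e^{-K/(54\kappa)},\\
\|\mathbb E\widehat g_{\alpha,K}-g_\alpha\|&\le\sigma^{1-\alpha}\,\frac{\sqrt\kappa+\gamma\kappa}{K}+D\,e^{-K/(27\kappa)}
\end{aligned}
$$

*in each of the following cases.*

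| Case | Power | Reward spacing | $\gamma$ | $D$ |
|---|---|---|---|---|
| (i) | $0\le\alpha\le2$ | $\Delta>0$ | $2\sigma/\Delta$ | $0$ |
| (ii) | $0\le\alpha\le1$ | not required | $3$ | $0$ |
| (iii) | $1<\alpha\le2$ | $\Delta>0$ | $3$ | $(2/\Delta)^{\alpha-1}$ |

By (2), case (i) gives $\mathcal E_{\alpha,K}\le(1+2R_{\max}/\Delta)^2\sigma^{2-2\alpha}/K$. This is smaller than (1) for all parameter values. For binary GRPO, the constant falls from $1024$ to $9$.

Case (ii) removes the spacing. When $\Delta<\sigma$, it improves (1) by a factor of order $(\sigma/\Delta)^2$. It also improves the $1/K$ bias bound in Theorem 2 of Anonymous (2026) by a factor of order $\sigma/\Delta$.

## 5 The Optimal Group-Size Law

### 5.1 A variance floor attains the minimax rate

For $\alpha>1$, the dependence on $\Delta$ in Theorem 2 is a real feature of the estimator.

**Proposition 1 (Cost of near ties).** *Let $\alpha\in(1,2]$ and $0<2\Delta\le\sigma\le R_{\max}/4$. Some $P\in\mathcal P(R_{\max},\Delta)$ with standard deviation $\sigma$ satisfies*

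$$
\mathcal E_{\alpha,K}(P)\ge\tfrac1{16}\,(2/\Delta)^{2\alpha-2}\,e^{-3K\sigma^2/R_{\max}^2}\qquad\text{for all }K\ge2 .
$$

A floor on the empirical variance removes this cost. Define

$$
\widetilde g_{\alpha,K}:=\max\Big\{\widehat\sigma_K^2,\ \frac{R_{\max}^2}{2K}\Big\}^{-\alpha/2}\widehat g_K,\qquad
\Gamma:=\frac{R_{\max}^2}{\max\{\sigma,\Delta\}^2}\cdot\frac{\sigma^{2-2\alpha}}{K}.
$$

Small fixed stabilizers are common in implementations. This floor instead scales as $1/K$, and it requires no knowledge of $\sigma$ or $\Delta$. It leaves the estimator unchanged for rewards in $\{0,R_{\max}\}$, because a mixed group then has variance at least $R_{\max}^2/(2K)$.

**Theorem 3 (Accuracy with a variance floor).** *Under Assumptions 1 and 2, for all $\alpha\in[0,2]$, $K\ge2$, $\Delta\ge0$ and $P\in\mathcal P(R_{\max},\Delta)$,*

$$
\big(\mathbb E\|\widetilde g_{\alpha,K}-g_\alpha\|^2\big)^{1/2}\le33\sqrt\Gamma .
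$$

A *sequential procedure* observes the pairs $(R_j,s_j)$ up to a stopping time and then returns an estimate. It may randomize, and it may know the parameters of the class. Let $\mathcal M_\sigma$ consist of the joint laws that satisfy Assumption 1, have reward law in $\mathcal P(R_{\max},\Delta)$, and have reward variance in $[\sigma^2/2,2\sigma^2]$.

**Theorem 4 (Lower bound for all procedures).** *Let $\alpha\in(0,2]$, $0<\sigma\le R_{\max}/4$ and $0\le\Delta\le R_{\max}/2$. Let $K\ge R_{\max}^2/\sigma^2$ be real. Suppose a sequential procedure uses at most $K$ rollouts in expectation under every law in $\mathcal M_\sigma$. Then its mean squared error for $g_\alpha$ is at least $c\alpha^2\Gamma$ under some law in $\mathcal M_\sigma$.*

### 5.2 Required group size

By (2) and the construction in Appendix D.2, the largest value of $\|g_\alpha\|$ on $\mathcal M_\sigma$ has order $\bar\rho:=\sigma^{2-\alpha}/\max\{\sigma,\Delta\}$. We measure accuracy on this scale.

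**Corollary 2 (Group-size law).** *Take $\alpha,\sigma,\Delta$ as in Theorem 4, and let $0<\zeta\le c\alpha$. Up to factors depending only on $\alpha$, the number of rollouts necessary and sufficient for root mean squared error $\zeta\bar\rho$ throughout $\mathcal M_\sigma$ is*

$$
\frac{R_{\max}^2}{\sigma^2\zeta^2},
$$

*both for $\widetilde g_{\alpha,K}$ and for the best sequential procedure. The same holds for $\widehat g_{\alpha,K}$ when $\alpha\le1$. When $\alpha>1$, the group size required by $\widehat g_{\alpha,K}$ has order*

$$
\frac{R_{\max}^2}{\sigma^2}\Big(\frac1{\zeta^2}+(\alpha-1)\log_+\frac\sigma\Delta\Big),
$$

*and no finite group size suffices if $\Delta=0$.*

For $\Delta\le\sigma$, bound (1) guarantees this accuracy only at group sizes of order $R_{\max}^2/(\Delta^2\zeta^2)$.

## 6 Conclusion

The finite-group error of GRPO is determined by truncated moments of the reward and by the amplification of narrow reward windows. The quantity $K\sigma^2/R_{\max}^2$ governs the worst case over bounded rewards even without discreteness, provided that powers $\alpha>1$ use a variance floor.

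Our results retain the bounded-score assumption, and we have not tested the floor in training. The constants in Theorem 1 are not optimized. For $\alpha>1$ and an unrestricted reward law, its lower bound involves a second group size, so the exact order at a single $K$ remains open in that case.

## A Auxiliary Estimates

Our bounds are invariant under shifts of the reward and homogeneous under rescaling. Through Appendix D.1 we therefore take $\mu=0$ and $\sigma=1$. Then $R=Z$, $g_\alpha=g$ and $\rho(P)=m:=m(P)\le1$. Abbreviate

$$
a=\alpha/2,\quad \widehat g=\widehat g_K,\quad \widehat g_\alpha=\widehat g_{\alpha,K},\quad \widehat v=\widehat\sigma_K^2,\quad \widehat m=m(\widehat P_K),\quad \widehat\rho=\rho(\widehat P_K).
$$

We drop the subscripts of $\varepsilon,\mathcal E,\Omega,\Psi$. A bar over a random variable denotes its group average, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

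We use the following inequality of Maurer (2003). For independent nonnegative $X_j$ and $t>0$,

$$
\mathbb P\Big(\sum_jX_j\le\sum_j\mathbb EX_j-t\Big)\le\exp\Big(-\frac{t^2}{2\sum_j\mathbb EX_j^2}\Big). \tag{3}
$$

**Lemma 1 (Unnormalized moments).** *We have $\mathbb E\widehat g=(1-1/K)g$, $\ \mathbb E\|\widehat g-g\|^2\le1/K$, and $\mathbb E(\widehat v-1)^2\le\kappa/K$.*

*Proof.* The Hoeffding decomposition, also used by Zhou et al. (2026), reads

$$
\widehat g-g=\frac{K-1}{K^2}\sum_j(Z_js_j-g)-\frac1{K^2}\sum_{i<j}(Z_is_j+Z_js_i)-\frac gK .
$$

The random summands are centered and pairwise orthogonal. This gives the mean, and also

$$
\mathbb E\|\widehat g-g\|^2=\frac{(K-1)^2}{K^3}\big(\mathbb E\|Zs\|^2-\|g\|^2\big)+\frac{K-1}{K^3}\big(\mathbb E\|s\|^2+\|g\|^2\big)+\frac{\|g\|^2}{K^2}.
$$

The first two terms total at most $(K-1)/K^2$, and the last is at most $1/K^2$. If $\kappa<\infty$, the same identity with $s=Z$ gives $\mathbb E(\widehat v-1)^2\le(\kappa-1)/K+(3K-2)/K^3\le\kappa/K$. ∎

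Let $f$ clip its argument to $[-\sqrt K,\sqrt K]$. Put

$$
T=f(Z)^2,\qquad \tau=1-\mathbb ET,\qquad \chi=\min\{|\widehat v-1|,1\},\qquad F=\{\widehat v<1/9\}.
$$

Thus $\varepsilon^2=\mathbb ET^2/K+\tau^2$. Since $T\le K$ and $\mathbb EZ=0$,

$$
\begin{gathered}
K\,\mathbb P(Z^2>K)\le\frac{\mathbb ET^2}{K}\le\mathbb ET,\qquad \mathbb E\bar T^2\le2\,\mathbb ET,\\
(\mathbb Ef(Z))^2\le\big(\mathbb E[|Z|;Z^2>K]\big)^2\le\mathbb P(Z^2>K).
\end{gathered} \tag{4}
$$

**Lemma 2 (The empirical normalizer).**

*(a) $1/(2K)\le\varepsilon^2\le\min\{1,\kappa/K\}$. If $\varepsilon\le1/2$, then $1/K\le8m^2\varepsilon^2$.*

*(b) $\mathbb E\chi^2\le C\varepsilon^2$ and $\varepsilon^2\le C(\mathbb E\chi^2+1/K)$.*

*(c) $\mathbb P(F)\le e^{-K/(27\kappa)}$. If $\varepsilon\le1/6$, then $\mathbb P(F)\le e^{-1/(216\varepsilon^2)}\le C\varepsilon^4$.*

*Proof.* (a) Jensen's inequality gives $\varepsilon^2\ge(1-\tau)^2/K+\tau^2\ge1/(K+1)$. By (4), $\varepsilon^2\le\mathbb ET+\tau=1$. Also $\kappa-\mathbb ET^2\ge2K\tau\ge K\tau^2$, so $\varepsilon^2\le\kappa/K$. Hölder's inequality yields

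$$
(1-\tau)^3=(\mathbb ET)^3\le(\mathbb E\sqrt T)^2\,\mathbb ET^2\le m^2K\varepsilon^2 .
$$

Since $\tau\le\varepsilon$, the last claim follows.

(b) Let $S=K^{-1}\sum_jZ_j^2$, $\chi'=\min\{|S-1|,1\}$ and $W=\bar T-1$. Because $\widehat v=S-\bar Z^2$, we have $|\chi-\chi'|\le\min\{\bar Z^2,1\}\le|\bar Z|$. Hence $\|\chi-\chi'\|_{L^2}\le K^{-1/2}$. Moreover,

$$
\mathbb EW^2=\operatorname{Var}(T)/K+\tau^2\in[\varepsilon^2-1/K,\ \varepsilon^2].
$$

By (4), $\mathbb E\chi'^2\le\mathbb EW^2+\mathbb P(S\ne\bar T)\le2\varepsilon^2$. Together with (a), this proves the first inequality.

If $S\ne\bar T$, then $S>\bar T\ge1$. So $\chi'\ge\min\{|W|,1\}$ always. Since $0\le T\le K$ and $\operatorname{Var}(T)/K\le1$,

$$
\mathbb EW^4\le8\tau^4+8\Big(\frac{3\operatorname{Var}(T)^2}{K^2}+\frac{\operatorname{Var}(T)}{K}\Big)\le32\,\mathbb EW^2 .
$$

Therefore $\mathbb E[W^2;|W|>8]\le\mathbb EW^2/2$, and $\mathbb E\chi'^2\ge\mathbb EW^2/128$. The second inequality follows.

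(c) Let $n=\lfloor K/2\rfloor\ge K/3$. For a 1-Lipschitz map $\phi$ and $l\le n$, set $\xi_l=(\phi(Z_{2l-1})-\phi(Z_{2l}))^2/2$. These variables are independent, and $\sum_l\xi_l\le K\widehat v$. Thus $F$ implies $\sum_l\xi_l<n/3$.

When $\phi$ is the identity, $\mathbb E\xi_1=1$ and $\mathbb E\xi_1^2=(\kappa+3)/2\le2\kappa$. Apply (3) with $t=2n/3$.

When $\phi=f$ and $\varepsilon\le1/6$, (4) gives $\mathbb E\xi_1=\operatorname{Var}f(Z)\ge1-\varepsilon-\varepsilon^2\ge2/3$. Also $\mathbb E\xi_1^2\le4\mathbb ET^2\le4K\varepsilon^2$. Apply (3) with $t=n/3$. ∎

Represent the rewards as $Z_j=Q(U_j)$ with independent uniform $U_j$. The window $I=(\min_jU_j,\max_jU_j)$ has density $K(K-1)(w-u)^{K-2}$. Given $I=(u,w)$, the other $K-2$ quantiles, taken in random order, are independent and uniform on $(u,w)$.

Let $m_I$, $v_I$ and $\rho_I$ be the mean absolute deviation, variance and signal scale of $P_I$. Then

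$$
P_I=\mathbb E[\widehat P_K\mid I],\qquad \Omega=\mathbb E(\rho_I-m)_+^2 . \tag{5}
$$

The next lemma takes the place of discreteness. Once the extreme rewards are fixed, they bound the range from above and the empirical variance from below.

**Lemma 3 (Conditioning on the window).** *There are absolute constants $C$ and $c_0\in(0,1]$ such that, for all $\alpha\in[0,2]$,*

$$
\mathbb E[\widehat\rho^{\,4}\mid I]\le C\rho_I^4,\qquad \mathbb E[\widehat\rho^{\,2}\mid I]\ge c_0\rho_I^2 .
$$

*Proof.* Condition on $I=(u,w)$ throughout. If $Q(u)=Q(w)$, all terms vanish. Otherwise shift and rescale so that $P_I$ has mean zero and $Q(w)-Q(u)=1$. The group then consists of independent variables $X_1,\dots,X_K$ in an interval of length one that contains zero. Two of them equal its endpoints, and $\sum_j\mathbb EX_j=0$. Put

$$
M=\sum_j\mathbb E|X_j|,\qquad V=\sum_j\mathbb EX_j^2,\qquad \widehat M=K\widehat m,\qquad \widehat V=K\widehat v .
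$$

The endpoints ensure that $M,\widehat M\ge1$ and $V,\widehat V\ge1/2$. The length of the interval gives $V\le\min\{M,K/4\}$. By definition,

$$
\widehat\rho/\rho_I=(\widehat M/M)\,(V/\widehat V)^a . \tag{6}
$$

Suppose $\Sigma$ is a sum of independent $[0,1]$-valued variables and has mean $\nu\ge1/2$. Then $\mathbb Ee^{\Sigma/(2\nu)}\le\exp\{\nu(e^{1/(2\nu)}-1)\}\le e$. Since $\widehat M\le2\sum_j|X_j|$ and $\widehat V\le\sum_jX_j^2$, the eighth moments of $\widehat M/M$ and $\widehat V/V$ are at most $C$.

Inequality (3) and Bernstein's inequality give

$$
\mathbb P\Big(\sum_jX_j^2\le V/2\Big)\le e^{-V/8},\qquad \mathbb P\Big(\Big|\sum_jX_j\Big|>V\Big)\le2e^{-3V/8}.
$$

Outside these events, $\widehat V\ge V/2-V^2/K\ge V/4$. Hence

$$
\mathbb E(V/\widehat V)^8\le4^8+3(2V)^8e^{-V/8}\le C .
$$

The first claim follows from (6) and Cauchy–Schwarz.

For the second claim, $\widehat M\ge\sum_j|X_j|-|\sum_jX_j|$ gives $\mathbb E\widehat M\ge\max\{1,M-\sqrt M\}\ge M/4$. By (6) and Cauchy–Schwarz,

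$$
\tfrac1{16}\le\mathbb E\big[(\widehat\rho/\rho_I)^2\big]\ \mathbb E\big[(\widehat V/V)^{2a}\big]\le C\,\mathbb E\big[(\widehat\rho/\rho_I)^2\big]. \qquad ∎
$$

## B Proof of Theorem 1

In our normalization, the task is to compare $\mathcal E$ with $\Psi=m^2\varepsilon^2+\Omega$.

### B.1 The upper bound

If $\varepsilon>1/6$, then Lemma 3 and (5) give

$$
\mathcal E\le2m^2+2\,\mathbb E\widehat\rho^{\,2}\le C(m^2+\Omega)\le C\Psi .
$$

Suppose $\varepsilon\le1/6$. On $F^c$ we have $\widehat v^{-a}\le9$ and $|\widehat v^{-a}-1|\le|\widehat v-1|/\widehat v\le9\chi$. Thus $\|\widehat g_\alpha-g\|\le9\|\widehat g-g\|+9m\chi$. By Lemmas 1 and 2,

$$
\mathbb E[\|\widehat g_\alpha-g\|^2;F^c]\le C(1/K+m^2\varepsilon^2)\le Cm^2\varepsilon^2 . \tag{7}
$$

On $F$, the squared error is at most $2m^2+2\widehat\rho^{\,2}$, which depends only on the rewards. Lemma 2 gives $m^2\mathbb P(F)\le Cm^2\varepsilon^2$. When $\rho_I>2m$, we have $\rho_I\le2(\rho_I-m)$. Lemmas 2(c) and 3 therefore give

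$$
\mathbb E[\widehat\rho^{\,2};F]\le\mathbb E[\widehat\rho^{\,2};\rho_I>2m]+\mathbb E[\widehat\rho^{\,4};\rho_I\le2m]^{1/2}\,\mathbb P(F)^{1/2}\le C\Omega+Cm^2\varepsilon^2 .
$$

This proves part (a). ∎

### B.2 The lower bound

**Step 1: an independent score.** Let $s$ be a random sign independent of $Z$. Then $g=0$ and $\mathbb E[\widehat g^{\,2}\mid Z_1,\dots,Z_K]=\widehat v/K$. For every $\alpha\in[0,2]$, it follows that

$$
\mathbb E\,\widehat v^{\,1-\alpha}\le K\mathcal E . \tag{8}
$$

**Step 2: the normalizer term.** From now on $\alpha>0$. We show that

$$
m^2\varepsilon^2\le C_\alpha\mathcal E . \tag{9}
$$

For a function $h$ of $Z$ with $|h|\le1$, the score $(h-\mathbb Eh)/2$ satisfies Assumption 1. Covariances are unaffected by shifts. We may therefore use $h$ itself as the score, with

$$
\|\widehat g_\alpha-g\|_{L^2}\le2\sqrt{\mathcal E},\qquad \|\widehat g-g\|_{L^2}\le2/\sqrt K .
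$$

Set $\eta=\frac12\,16^{-4/\alpha}$.

*Case 1: $\mathbb ET\ge\eta$.* Let $v'$ be the empirical variance of the $f(Z_j)$, so that $v'\le\min\{\widehat v,\bar T\}$. By (4), $\operatorname{Var}f(Z)\ge\eta/2$. Hence $\mathbb Ev'\ge\eta/4$, while $\mathbb Ev'^2\le2$.

The Paley–Zygmund inequality gives $\mathbb P(\widehat v\ge\eta/8)\ge\eta^2/128$. Markov's inequality then gives

$$
\mathbb P\big(\eta/8\le\widehat v\le256/\eta^2\big)\ge\eta^2/256 .
$$

By (8), $1/K\le C_\alpha\mathcal E$.

Take $h=\operatorname{sign}Z$, for which $g=m$. Since $\widehat g=\widehat v^{\,a}\widehat g_\alpha$,

$$
m(\widehat v^{\,a}-1)=(\widehat g-m)-\widehat v^{\,a}(\widehat g_\alpha-m).
$$

Divide by $\max\{1,\widehat v^{\,a}\}$. The left side then has absolute value $m(1-x^a)$, where $x=\widehat v$ if $\widehat v\le1$ and $x=1/\widehat v$ otherwise. Concavity gives $1-x^a\ge a(1-x)\ge a\chi/2$. Thus

$$
am\chi/2\le|\widehat g-m|+|\widehat g_\alpha-m| .
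$$

Taking second moments and applying Lemma 2(b) gives $m^2\varepsilon^2\le C_\alpha(1/K+\mathcal E)\le C_\alpha\mathcal E$.

*Case 2: $\mathbb ET<\eta$.* Since $\varepsilon\le1$, it suffices to show $m^2\le C\mathcal E$. By (4), the event $A=\{\max_jZ_j^2\le K\}$ has probability at least $1/2$. Put $m_0=\mathbb E[|Z|;Z^2>K]$.

If $m_0\ge m/4$, take $h=\operatorname{sign}(Z)\mathbf 1\{Z^2>K\}$. Then $g=m_0$, while $\widehat g_\alpha=0$ on $A$. So $4\mathcal E\ge m^2/32$.

If $m_0<m/4$, take $h=\operatorname{sign}Z$. Given $A$, the rewards are independent with the law of $Z$ conditioned on $Z^2\le K$. Since $|\mathbb E[Z;Z^2\le K]|\le m_0$, the covariance of $Z$ and $h$ under that law is at least $m-2m_0\ge m/2$. Hence

$$
\mathbb E[\widehat g;A]\ge\mathbb P(A)\,(1-1/K)\,m/2\ge m/8 .
$$

On $A$ we have $\widehat v\le\bar T$. Cauchy–Schwarz, Jensen's inequality and (4) yield

$$
\frac m8\le\|\widehat g_\alpha\|_{L^2}\,(\mathbb E\bar T^{\alpha})^{1/2}\le(m+2\sqrt{\mathcal E})(2\eta)^{\alpha/4}=\frac{m+2\sqrt{\mathcal E}}{16}.
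$$

Therefore $m\le2\sqrt{\mathcal E}$. This completes the proof of (9).

**Step 3: the overshoot.** Take $s_j=\operatorname{sign}(U_j-1/2)$ and let $z_0=Q(1/2)$. Then $(Z_j-z_0)s_j=|Z_j-z_0|$, so

$$
\widehat g=\frac1K\sum_j(Z_j-z_0)(s_j-\bar s)\ge\frac{1-|\bar s|}{K}\sum_j|Z_j-z_0|\ge\frac{1-|\bar s|}{2}\,\widehat m .
$$

When $|\bar s|\le1/2$, this gives $\widehat g_\alpha-g\ge\widehat\rho/4-m$. In every case, $\widehat\rho^{\,2}\le\widehat v^{\,1-\alpha}$. Consequently

$$
\mathbb E(\widehat\rho-4m)_+^2\le16\mathcal E+H,\qquad H:=\mathbb E\big[\widehat v^{\,1-\alpha};|\bar s|>1/2\big].
$$

Let $L=8/\sqrt{c_0}$. On $\{\rho_I\ge Lm\}$, Lemma 3 gives

$$
\mathbb E[(\widehat\rho-4m)_+^2\mid I]\ge c_0\rho_I^2/2-16m^2\ge c_0\rho_I^2/4 .
$$

This event therefore contributes at most $C(\mathcal E+H)$ to $\Omega$.

We claim that $\{\rho_I<Lm\}$ contributes at most $Cm^2\varepsilon^2$. This is immediate if $\varepsilon>1/2$, so assume $\varepsilon\le1/2$. On this event,

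$$
(\rho_I-m)_+\le2(m_I-m)_++2Lm(1-v_I)_+ .
$$

For $v_I\ge1/2$, this follows from $\rho_I\le m_I/\min\{1,v_I\}$. For $v_I<1/2$, it follows from $\rho_I<Lm$. By (5),

$$
m_I\le\mathbb E\Big[\frac1K\sum_j|Z_j|\ \Big|\ I\Big]+\big|\mathbb E[\bar Z\mid I]\big|,\qquad v_I\ge\mathbb E[\widehat v\mid I].
$$

Conditional expectation contracts $L^2$. Hence $\|(m_I-m)_+\|_{L^2}\le2/\sqrt K$ and $\|(1-v_I)_+\|_{L^2}\le\|\chi\|_{L^2}$. Parts (a) and (b) of Lemma 2 prove the claim. Together with (9), we obtain

$$
\Psi\le C_\alpha(\mathcal E+H). \tag{10}
$$

**Step 4: unbalanced groups.** If $K<8$, then $H\le8\mathcal E$ by (8), and we are done.

Otherwise fix $2\le k\le K/4$. For $k\le j\le K$, let $v_j$ be the empirical variance of the subgroup $\{1,\dots,k-1,j\}$, and let $v_*=\max_jv_j$. We have $kv_j\le K\widehat v$. Each index $i$ shares a subgroup with index $1$, so $(Z_i-Z_1)^2\le2kv_*$. Hence $kv_*/K\le\widehat v\le2kv_*$. Since $|1-\alpha|\le1$,

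$$
\widehat v^{\,1-\alpha}\le2K\sum_{j=k}^Kv_j^{1-\alpha}.
$$

If $|\bar s|>1/2$, the signs outside any one subgroup sum to more than $K/4$ in absolute value. That event is independent of the subgroup. By Hoeffding's inequality, its probability is at most $2e^{-K/32}$. Thus

$$
H\le4K^2e^{-K/32}\,\mathbb E\,v_k^{1-\alpha}. \tag{11}
$$

Applying (8) at group size $k$ gives $H\le Ce^{-K/40}\mathcal E_{\alpha,k}$. With (10), this proves the displayed inequality in (c).

For the remaining claims, take $k=2$. If $\alpha\le1$, then $v_2^{1-\alpha}\le K\widehat v^{\,1-\alpha}$.

If $\alpha>1$ and $P\in\mathcal P(R_{\max},\Delta)$, a nonzero $v_2$ is at least $\Delta^2/4$ and forces $0<\widehat v\le R_{\max}^2/4$. When $K\ge80\log(R_{\max}/\Delta)$, this gives

$$
v_2^{1-\alpha}\le(R_{\max}/\Delta)^2\,\widehat v^{\,1-\alpha}\le e^{K/40}\,\widehat v^{\,1-\alpha}.
$$

In both cases, (8) and (11) yield $H\le C\mathcal E$. Inequality (10) completes the proof. ∎

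### B.3 Proof of Corollary 1

Since $T^2/K\le Z^2$, dominated convergence gives $\varepsilon_K\to0$. The lower bound is (9).

For $\alpha\le1$, we have $\widehat\rho\le1$ on $F$. When $\varepsilon\le m/6$, inequality (7) and Lemma 2(c) therefore give

$$
\mathcal E\le Cm^2\varepsilon^2+4\mathbb P(F)\le Cm^2\varepsilon^2 .
$$

Next, $\mathbb ET^2\le K\varepsilon_K^2\le\kappa$, so monotone convergence gives $K\varepsilon_K^2\to\kappa$. Finally, under the tail condition, integration gives $\mathbb ET^2\asymp K^{2-\beta/2}$ and $\tau\asymp K^{1-\beta/2}$. Hence $\varepsilon_K^2\asymp K^{1-\beta/2}$. ∎

## C Proof of Theorem 2

For $v>0$, put $r_1(v)=v^{-a}-1$ and $r_2(v)=v^{-a}-1+a(v-1)$. Convexity and the weighted AM–GM inequality give $1-a(v-1)\le v^{-a}\le1-a+a/v$. Also, $v^{-a}$ lies between $1$ and $1/v$. For $l=1,2$, it follows that

$$
|r_l(v)|\le|v-1|^l/v\quad\text{for all }v>0,\qquad |r_l(v)|\le v^{-a}\quad\text{for }v\le1 .
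$$

We claim that in each of the three cases,

$$
\widehat m\,|r_l(\widehat v)|\le\gamma|\widehat v-1|^l+D\,\mathbf 1_F, \tag{12}
$$

where the left side is zero when $\widehat v=0$.

In case (i), this follows from $\widehat m/\widehat v\le2/\Delta$. In the other two cases, $\widehat m/\widehat v\le\widehat v^{-1/2}\le3$ on $F^c$. On $F$, the left side of (12) is at most $\widehat\rho$. In case (ii), $\widehat\rho\le1\le3|\widehat v-1|^l$ on $F$. In case (iii), interpolating the two bounds on $m$ in (2) gives

$$
\widehat m\le\widehat v^{\,(2-\alpha)/2}(2\widehat v/\Delta)^{\alpha-1}=D\,\widehat v^{\,a},
$$

so $\widehat\rho\le D$. This proves (12).

For the error bound, write $\widehat g_\alpha-g=(\widehat g-g)+r_1(\widehat v)\widehat g$ and use $\|\widehat g\|\le\widehat m$. Minkowski's inequality, (12), and Lemmas 1 and 2(c) give the claim.

For the bias, write $\widehat g_\alpha=\widehat g-a(\widehat v-1)\widehat g+r_2(\widehat v)\widehat g$. Since $\mathbb E\widehat v=1-1/K$,

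$$
\mathbb E\widehat g_\alpha-g=-\frac{(1-a)g}{K}-a\,\mathbb E[(\widehat v-1)(\widehat g-g)]+\mathbb E[r_2(\widehat v)\widehat g].
$$

By Cauchy–Schwarz and Lemma 1, the first two terms have total norm at most $(1-a+a\sqrt\kappa)/K\le\sqrt\kappa/K$. By (12), the third has norm at most $\gamma\kappa/K+D\,\mathbb P(F)$. Applying Lemma 2(c) and restoring the scale proves the theorem. ∎

## D Proofs for the Group-Size Law

Throughout this appendix, $\lambda=K\sigma^2/R_{\max}^2$. Thus $\sqrt\Gamma=\bar\rho/\sqrt\lambda$.

### D.1 Proof of Theorem 3

With $\sigma=1$, the floored variance is $\widetilde v=\max\{\widehat v,1/(2\lambda)\}$. By (2), $m\le2\bar\rho$ and $K/\kappa\ge\lambda$. Since $\max\{1,\Delta\}\le R_{\max}$, we also have $K^{-1/2}\le\sqrt\Gamma$.

If $\lambda<1/2$, then $\widetilde v>1$ and $\|\widetilde g_{\alpha,K}-g\|\le\|\widehat g-g\|+m$. The $L^2$ error is at most $3\sqrt\Gamma$.

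Suppose $\lambda\ge1/2$. The floor is then at most one, so $|r_1(\widetilde v)|\le|r_1(\widehat v)|$ whenever $\widehat v>0$. The proof of the error bound in Theorem 2 therefore applies to $\widetilde g_{\alpha,K}$. Case (i) gives $3\sqrt\Gamma$ if $\Delta\ge1$. Case (ii) gives $4\sqrt\Gamma$ if $\Delta<1$ and $\alpha\le1$.

It remains to treat $\Delta<1$ and $\alpha>1$, where $\Gamma=1/\lambda$. On $F^c$, inequality (12) holds with $l=1$ and $\gamma=3$. On $F$, we have $\widetilde v\le1$ and

$$
\widehat m\,|r_1(\widetilde v)|\le\widetilde v^{\,(1-\alpha)/2}\le\sqrt{2\lambda}.
$$

The $L^2$ error is thus at most $4/\sqrt\lambda+\sqrt{2\lambda}\,e^{-\lambda/54}$. Since $\lambda e^{-\lambda/54}\le54/e$, this is at most $33/\sqrt\lambda$. ∎

### D.2 Proof of Theorem 4

We return to the original reward scale. Consider parameters $b>0$ and $q\in(0,1/2]$ satisfying

$$
\Delta\le b\le R_{\max}/2,\qquad qb\le R_{\max}/8,\qquad v_0:=q(1-q)b^2\le\sigma^2/2 . \tag{13}
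$$

Define a joint law $\nu_p$ by

$$
(R,s)=\begin{cases}(0,\,-q/(1-q))&\text{with probability }(1-p)(1-q),\\ (b,\,1)&\text{with probability }(1-p)q,\\ (R_{\max},\,0)&\text{with probability }p.\end{cases}
$$

It satisfies Assumption 1, and its reward law lies in $\mathcal P(R_{\max},\Delta)$. Let $\ell=R_{\max}-qb\ge7R_{\max}/8$. The reward variance and the target are

$$
v(p)=(1-p)(v_0+p\ell^2),\qquad g_\alpha(p)=qb\,(1-p)^{1-a}(v_0+p\ell^2)^{-a}.
$$

We have $v(0)<\sigma^2$ and $v(2\sigma^2/R_{\max}^2)\ge2(7/8)^3\sigma^2>\sigma^2$. So $v(p_0)=\sigma^2$ for some $0<p_0\le2\sigma^2/R_{\max}^2\le1/8$. By (13), $p_0\ell^2\ge v_0$.

Choose $b=\max\{\sigma,\Delta\}$ and $q=\sigma^2/(2b^2)$, which satisfy (13). Then $g_\alpha(p_0)\ge7\bar\rho/16$. Put $t=1/(4\sqrt\lambda)\le1/4$ and $p_1=(1+t)p_0$. We have $v(p_1)\in[3\sigma^2/4,5\sigma^2/4]$, so both laws belong to $\mathcal M_\sigma$. Their targets differ by

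$$
g_\alpha(p_0)-g_\alpha(p_1)\ge g_\alpha(p_0)\big(1-(1+t/2)^{-a}\big)\ge\frac{at}{3}\,g_\alpha(p_0)\ge c\alpha\sqrt\Gamma . \tag{14}
$$

The divergence for one rollout satisfies

$$
\mathrm{KL}(\nu_{p_0}\|\nu_{p_1})\le\frac{(p_1-p_0)^2}{p_1(1-p_1)}\le\frac43t^2p_0\le\frac1{6K}.
$$

The log-likelihood increments are bounded, and the stopping time has mean at most $K$. Wald's identity therefore bounds the divergence between the laws of the stopped observations by $1/6$. By Pinsker's inequality, their total variation distance is below $1/2$. Under at least one of the two laws, the estimate thus misses its target by at least half the gap in (14) with probability at least $1/4$. ∎

### D.3 Proof of Proposition 1

Use the law $\nu_{p_0}$ with $b=\Delta$ and $q=1/2$, which satisfy (13). Write $D=(2/\Delta)^{\alpha-1}$. Then

$$
g_\alpha\le\frac{\Delta}{2\sigma^\alpha}=D\Big(\frac{\Delta}{2\sigma}\Big)^\alpha\le\frac D4 .
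$$

With probability $(1-p_0)^K\ge e^{-3\lambda}$, the reward $R_{\max}$ does not appear in the group. Given this event, the scores are independent random signs, and

$$
\widehat g_{\alpha,K}=D(1-\bar s^2)^{1-a}\ge D(1-\bar s^2).
$$

The conditional mean of the estimator is at least $D/2$. By Jensen's inequality, its conditional mean squared error is at least $D^2/16$. ∎

### D.4 Proof of Corollary 2

Sufficiency follows from (2) and Theorems 2 and 3. Changing the variance by a factor of two affects only the constants.

For necessity, apply Theorem 4 with budget $\max\{K,R_{\max}^2/\sigma^2\}$. Every procedure with budget $K$ then has worst-case mean squared error at least $c\alpha^2\bar\rho^{\,2}/\max\{1,\lambda\}$. When $\zeta$ is at most a sufficiently small multiple of $\alpha$, accuracy $\zeta\bar\rho$ forces $\lambda\ge c\alpha^2/\zeta^2$.

For $\widehat g_{\alpha,K}$ with $\alpha>1$ and $0<\Delta\le\sigma/2$, Proposition 1 also forces

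$$
e^{3\lambda}\ge\frac{(2\sigma/\Delta)^{2\alpha-2}}{16\zeta^2}.
$$

Taking $\zeta\le1/4$ gives the logarithmic term. If $\Delta>\sigma/2$, that term is bounded and is absorbed by $\zeta^{-2}$. If $\Delta=0$, the class contains these examples for every small positive spacing, so no finite group size suffices. ∎
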